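# Duality Mapping, Boundary Curvature, and Rigidity of Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality mapping of a homogeneous convex cone is an involution. Truong and Tunçel gave a three-dimensional self-dual cone on which it is not, and asked whether the involution property can help characterize homogeneity. We prove, with no regularity assumption, that the only cones in $\mathbb R^3$ with this property are the orthant and the second order cone, up to linear isomorphism. In every dimension, we prove that a cone with this property whose Hilbert geometry is Gromov hyperbolic is a second order cone. We also prove that every semialgebraic cone in $\mathbb R^4$ with this property is symmetric. Hence the least dimension of a nonsymmetric semialgebraic example is exactly five. Our main tool is analytic continuation of the duality mapping.

**Keywords:** duality mapping, universal barrier, self-dual cones, symmetric cones, volume product, Hilbert metric

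**AMS Subject Classification:** 90C25, 52A20, 52A40, 32D15

## 1 Introduction

Interior-point methods handle a convex cone through a barrier, and the universal barrier of Nesterov and Nemirovskii [14] is available for every cone. Güler [7] identified it with the logarithm of the characteristic function. Its negative gradient is the *duality mapping* $x\mapsto x^*$. The identity $(x^*)^*=x$ says that the universal barriers of the cone and its dual are conjugate, up to a constant. We call such cones *involutive*.

Homogeneous cones are involutive (see Faraut and Korányi [6]). Tunçel and Xu [18] found a polyhedral cone that is not. Truong and Tunçel [17] treated one of Koecher's self-dual cones in $\mathbb R^3$ by numerical integration. They asked whether the identity, possibly together with other properties such as self-duality, characterizes homogeneous cones.

The closest later work is that of Klartag [9], who expressed the difference between one barrier and the conjugate of the other as a volume product. His Remark 3.4 shows that a cone with smooth, positively curved base is involutive only if the base is an ellipsoid. That argument magnifies the boundary near a point of positive curvature. However, a strictly convex $\mathcal C^1$ body can have zero curvature almost everywhere, even in the plane. Our main task is to show that the involution property itself produces curvature.

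We prove that an involutive cone in $\mathbb R^n$ is symmetric in each of the following cases:

- its Hilbert geometry is Gromov hyperbolic, with $n$ arbitrary (Theorem 4.1);
- $n=3$, with no further assumption (Theorem 4.2);
- $n=4$ and the cone is semialgebraic (Theorem 5.1).

The first case includes the strictly convex divisible cones [2]. Apart from second order cones, these have no point of nondegenerate curvature. The second case extends the example of [17] to every nonhomogeneous cone of its dimension. The third cannot be extended to $n=5$. We do not settle the question for arbitrary self-dual cones of dimension at least four.

Section 2 collects background. Section 3 obtains curvature by analytic continuation. Section 4 converts curvature into symmetry, one direction at a time. Section 5 treats facets and dimension four.

## 2 Notation and Background

A *cone* is closed, convex and pointed, with nonempty interior. We write $\cong$ for linear isomorphism, and call any cone over an ellipsoid a *second order cone*. For a cone $K\subset\mathbb R^n$ with dual $K^*$, let

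$$\phi_K(x):=\int_{K^*}e^{-\langle x,s\rangle}ds,\qquad x^*:=-\nabla\ln\phi_K(x).$$

The function $\ln\phi_K$ has positive definite Hessian on $\operatorname{int}(K)$ and tends to $\infty$ at the boundary. The map $x\mapsto x^*$ is a bijection onto $\operatorname{int}(K^*)$, and $\langle x,x^*\rangle=n$ [6]. For $s\in\operatorname{int}(K^*)$, we define $s^*$ using $\phi_{K^*}$. The cone is *involutive* if $(x^*)^*=x$ on $\operatorname{int}(K)$. This property passes to $K^*$ and to isomorphic cones.

A *facet* is a face of dimension $n-1$. A cone is *strictly convex* if its nonzero proper faces are rays. A nonzero boundary point $y$ is *flat* if it has a supporting hyperplane $H$ with $\operatorname{dist}(y',H)=o(\|y'-y\|^2)$ as $y'\to y$ along the boundary.

Following Benzécri [3], we consider the set $\operatorname{Lim}(K)$ of cones that are limits of sequences $A_jK$, with $A_j$ nonsingular. Convergence means Hausdorff convergence inside the unit ball. If $L\in\operatorname{Lim}(K)$, then $\operatorname{Lim}(L)\subseteq\operatorname{Lim}(K)$ and $L^*\in\operatorname{Lim}(K^*)$.

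**Definition 2.1** *$K$ is* uniformly round *if $L$ and $L^*$ are strictly convex for every $L\in\operatorname{Lim}(K)$.*

By Benoist [1], this is equivalent to Gromov hyperbolicity of the Hilbert metric

$$d_K(x,y):=\sup_{u,v\in K^*\setminus\{0\}}\ln\frac{\langle x,u\rangle\langle y,v\rangle}{\langle x,v\rangle\langle y,u\rangle}$$

on the interior rays of $K$. We use the following known results.

**Proposition 2.1**

(a) (Klartag [9, Section 2]) *Let $D:=\{z\in K:\langle z,x^*\rangle=n\}$. Then $x$ is the Santaló point of $D$, and $(x^*)^*$ is its centroid. Moreover,*
$$n^n\phi_K(x)\phi_{K^*}(x^*)=((n-1)!)^2\,v(D),$$
*where $v(D)$ is the product of the volumes of $D$ and its polar about the Santaló point.*

(b) (Blaschke–Santaló; see [13]) *The maximizers of $v$ are exactly the ellipsoids.*

(c) (Mahler; Meyer [12]) *In the plane, the minimizers of $v$ are exactly the triangles.*

(d) (de la Harpe [8]; see [11, Proposition 2.1]) *A Hilbert isometry between strictly convex bounded domains of dimension at least two is projective.*

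(e) (Alexandrov; see [5]) *A convex function on $\mathbb R^k$ has a second order Taylor expansion almost everywhere. The Hessian in this expansion is, almost everywhere, the density of the absolutely continuous part of the distributional Hessian.*

**Lemma 2.1** *Let $K$ be involutive.*

(a) *The number $c(K):=\phi_K(x)\phi_{K^*}(x^*)$ is independent of $x$.*

(b) *Every $L\in\operatorname{Lim}(K)$ is involutive, and $c(L)=c(K)$.*

(c) *If $P$ is a facet of $K$, then $\mathbb R_+\oplus P\in\operatorname{Lim}(K)$ and $P$ is involutive.*

(d) *If $\operatorname{Lim}(K)$ contains a second order cone, then $K$ is one. If $n=3$ and $\mathbb R^3_+\in\operatorname{Lim}(K)$, then $K\cong\mathbb R^3_+$.*

**Proof.** The gradient of the logarithm of the product in (a) is $\nabla^2\ln\phi_K(x)\,[(x^*)^*-x]=0$.

The product is invariant under linear isomorphisms. When cones converge, their characteristic functions and gradients converge locally uniformly in the interior of the limit. This proves (b).

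For (c), arrange that $x_1\ge0$ on $K$ and $P=K\cap\{x_1=0\}$. Stretching the first coordinate gives the limit $\mathbb R_+\oplus P$. The duality mapping of a direct sum acts on each summand separately.

Part (d) follows from (b) and Proposition 2.1(a)–(c). $\square$

## 3 Analytic Continuation of the Duality Mapping

Our induction will need linear slices of $K$. In this section, $R$ is an orthogonal automorphism of $K$ with $R^2=I$, possibly the identity. Its fixed space $W$ has dimension $d\ge3$. Let

$$C:=K\cap W,\qquad C^*:=K^*\cap W.$$

These are the images of $K$ and $K^*$ under the projection $(I+R)/2$, and they are dual to each other in $W$. Let $\phi,\phi_*$ be the restrictions of $\phi_K,\phi_{K^*}$ to $W$. By symmetry, the duality mapping restricts to $g:=-\nabla\phi/\phi:\operatorname{int}(C)\to\operatorname{int}(C^*)$.

Extend the inner product bilinearly to $W_{\mathbb C}:=W+iW$, and define

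$$\Omega:=\{z\in W_{\mathbb C}:\langle z,s\rangle\ne0\ \ \forall s\in C^*\setminus\{0\}\}.$$

Define $\Omega_*$ in the same way, with $C$ in place of $C^*$. Projectively, these are Lempert's elliptic tubes [10]. By separation in the plane, $\Omega$ is the union of the sets $e^{i\alpha}(\operatorname{int}(C)+iW)$, so it is open and connected.

Radial integration writes $\phi(z)$ as a constant times the integral of $\langle z,s\rangle^{-n}$ over a base of $K^*$. Thus $\phi$ extends holomorphically to $\Omega$, and likewise $\phi_*$ to $\Omega_*$. Finally, put

$$\mathcal R:=\{\alpha x:\alpha\in\mathbb C,\ x\in W\}.$$

Away from $0$, this is a real submanifold of codimension $d-1\ge2$.

### 3.1 Flat points obstruct continuation

**Lemma 3.1** *Suppose that $K$ is strictly convex and that flat points are dense in $\partial(C^*)$. Let $w_0\in\partial(\Omega_*)\setminus\mathcal R$.*

(a) *There are arbitrarily small open neighborhoods $N$ of $w_0$ with $N\cap\Omega_*$ connected.*

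(b) *No holomorphic function on a neighborhood $N$ of $w_0$ agrees with $\phi_*$ on $N\cap\Omega_*$.*

**Proof.** Choose $\bar x\in\operatorname{int}(C)$ and $\ell\in\operatorname{int}(C^*)$ with $\langle\ell,\bar x\rangle=1$. Let

$$D:=\{x\in\mathbb R^n:\langle\ell,x\rangle=0,\ \bar x+x\in K\},\qquad Y:=W\cap\bar x^\perp.$$

Write $w\in W_{\mathbb C}$ as $z\ell-\zeta$, with $z\in\mathbb C$ and $\zeta\in Y+iY$. Up to a constant factor,

$$\phi_*(z,\zeta)=\int_D(z-\langle\zeta,x\rangle)^{-n}dx.$$

The set $\Omega_*$ is given by $z\notin P_\zeta$, where $P_\zeta:=\langle\zeta,D\rangle$ is a compact convex subset of $\mathbb C$. The cone $C^*$ is the epigraph of $h(\xi):=\max_{x\in D}\langle\xi,x\rangle$, $\xi\in Y$.

Let $w_0=(z_0,\zeta_0)$, so that $z_0\in P_{\zeta_0}$. If $\zeta_0=e^{i\alpha}\xi$ with $\xi$ real, then $z_0\in e^{i\alpha}\mathbb R$ and $w_0\in\mathcal R$. Hence the real and imaginary parts of $\zeta_0$ are independent, and $0\in\operatorname{int}(P_\zeta)$ for $\zeta$ near $\zeta_0$. Near $w_0$, therefore, $\Omega_*$ has the form $|z|>\varrho(\arg z,\zeta)$ with $\varrho$ positive and continuous. This proves (a), and shows that $z_0\in\partial(P_{\zeta_0})$.

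Suppose that (b) fails, and extend $\phi_*$ to $\Omega_*\cup N$. By homogeneity, we may multiply $w_0$ by a unit complex number so that

$$\zeta_0=\xi_0+i\theta,\qquad \operatorname{Re}z_0=h(\xi_0).$$

By strict convexity, $z_0$ is the only point of $P_{\zeta_0}$ with this real part.

We first shift a contour, as in Pólya's theorem on indicator diagrams. The compact set $\{z:(z,\zeta_0)\notin\Omega_*\cup N\}$ lies in $P_{\zeta_0}\setminus\{z_0\}$. So it is enclosed by a rectangle $\Gamma\subset\{\operatorname{Re}z\le h(\xi_0)-3\varepsilon\}$, for some $\varepsilon>0$. The same rectangle works for all $\zeta$ in a small compact neighborhood of $\zeta_0$. Cauchy's formula on a large circle, followed by deformation to $\Gamma$, gives

$$\frac{\omega^{n-1}}{(n-1)!}\int_De^{\omega\langle\zeta,x\rangle}dx
=\frac1{2\pi i}\oint_\Gamma e^{\omega z}\phi_*(z,\zeta)\,dz
=O\big(e^{\omega(h(\xi_0)-3\varepsilon)}\big)\tag{1}$$

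as $\omega\to+\infty$, uniformly in these $\zeta$.

Choose $\xi$ close to $\xi_0$ such that $(h(\xi),\xi)$ is flat. Let $x_\xi$ maximize $\langle\xi,\cdot\rangle$ on $D$, and define the entire function

$$E(\lambda,\mu):=\frac1{\operatorname{vol}(D)}\int_De^{\langle\lambda\xi+\mu\theta,\,x-x_\xi\rangle}dx.$$

For real $\omega$ and $\operatorname{Re}\lambda\ge0$, we have $|E(\lambda,i\omega)|\le1$. Apply (1) to $\zeta=(\lambda/\omega)\xi+i\theta$. We obtain $\delta\in(0,1)$ and $\omega_0>0$ such that

$$|E(\lambda,i\omega)|\le e^{-\varepsilon\omega}\quad\text{if }\omega\ge\omega_0,\ \lambda\in\mathbb C,\ |\lambda-\omega|\le\delta\omega.$$

On the right half-plane minus this disc, the maximum principle for subharmonic functions bounded above gives

$$\ln|E(\lambda,i\omega)|\le-\frac{\varepsilon\omega}{\ln(3/\delta)}\ln\left|\frac{\lambda+\omega}{\lambda-\omega}\right|.$$

With $\kappa:=2\varepsilon/\ln(3/\delta)$, it follows that

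$$\ln|E(\lambda,i\omega)|\le-\kappa\omega^2/\lambda\quad\text{for real }\lambda\ge2\omega\ge2\omega_0.\tag{2}$$

Let $\gamma>0$ be the harmonic measure at $0$ of the slit $[i/2,i]$ in the slit unit disc. Fix $0<\eta<\gamma\kappa/4$. By flatness, there is $r\in(0,1/2)$ with

$$h(\xi+t\theta)-\langle\xi+t\theta,x_\xi\rangle\le\eta r^2\quad\text{for }|t|\le r.$$

For large real $\lambda$, the subharmonic function $\tau\mapsto\ln|E(\lambda,r\lambda\tau)|$ is then at most $\eta r^2\lambda$ on the unit disc. By (2), it is at most $-\kappa r^2\lambda/4$ on the slit. Hence

$$\ln E(\lambda,0)\le(\eta-\gamma\kappa/4)\,r^2\lambda.$$

But every neighborhood of $x_\xi$ in $D$ has positive volume, so $\lambda^{-1}\ln E(\lambda,0)\to0$. This is a contradiction. $\square$

### 3.2 An involution forces curvature

**Lemma 3.2** *Suppose that $K$ is involutive and strictly convex, and that flat points are dense in $\partial(C^*)$. Then $d_{C^*}(g(x),g(y))\le d_C(x,y)$ for all $x,y\in\operatorname{int}(C)$.*

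**Proof.** Let $Z\subset\Omega$ be the set where $\phi=0$ or $\det Dg=0$. It is an analytic set disjoint from $\operatorname{int}(C)$. We claim that

$$g(\Omega\setminus Z)\subseteq\Omega_*.\tag{3}$$

On $\Omega\setminus Z$, the map $g$ is locally biholomorphic. It does not vanish, since $\langle g(z),z\rangle=n$. Thus $g^{-1}(\mathcal R)$ is a closed submanifold of $\Omega\setminus Z$ of codimension at least two. Its complement $\Omega'$ in $\Omega\setminus Z$ is connected and dense.

Let $U$ be the component containing $\operatorname{int}(C)$ of the open set $\{z\in\Omega:\phi(z)\ne0,\ g(z)\in\Omega_*\}$. By Lemma 2.1(a) and the identity theorem,

$$\phi(z)\,\phi_*(g(z))=c(K)\quad\text{on }U.$$

If $\Omega'\not\subseteq U$, there is $z_0\in\Omega'\cap\partial(U)$. Then $w_0:=g(z_0)$ lies in $\partial(\Omega_*)\setminus\mathcal R$. Choose $N$ as in Lemma 3.1(a), so small that the branch of $g^{-1}$ through $z_0$ is defined on it. The holomorphic function $c(K)/(\phi\circ g^{-1})$ agrees with $\phi_*$ on a nonempty open subset of $N\cap\Omega_*$, hence on all of it. This contradicts Lemma 3.1(b). Therefore $g(\Omega')\subseteq\Omega_*$.

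Now every $z\in\Omega\setminus Z$ has a ball $N$ about $g(z)$ with $N\setminus\mathcal R\subseteq\Omega_*$. Suppose that $\langle g(z),x\rangle=0$ for some $x\in C\setminus\{0\}$. Then the complex hyperplane $x^\perp$ meets $N$ in a nonempty subset of $\mathcal R$. This is impossible, since $x^\perp$ has real dimension $2d-2$, while $x^\perp\cap\mathcal R$ has dimension $d$. This proves (3).

After scaling, two distinct interior rays are represented by $x=p+tq$ and $y=p+t'q$, with $p,q\in\partial(C)$ and $t,t'>0$. Then $d_C(x,y)=|\ln(t/t')|$. Let $\Sigma:=\mathbb C\setminus(-\infty,0]$. For $\tau\in\Sigma$, the point $p+\tau q$ lies in $\Omega$, and it lies in $Z$ only for a discrete set of $\tau$. For $u,v\in C\setminus\{0\}$, put

$$\rho(\tau):=\frac{\langle g(p+\tau q),u\rangle}{\langle g(p+\tau q),v\rangle}.$$

Since $u+rv\in C\setminus\{0\}$ for $r\ge0$, (3) shows that $\rho$ takes values in $\Sigma$. As $\Sigma$ is conformally a disc, the discrete singularities are removable. The Schwarz–Pick lemma gives $|\ln(\rho(t)/\rho(t'))|\le|\ln(t/t')|$. Take the supremum over $u$ and $v$. $\square$

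**Theorem 3.1** *Let $K$ be involutive, with $K$ and $K^*$ strictly convex. Then flat points cannot be dense in both $\partial(C)$ and $\partial(C^*)$.*

**Proof.** Otherwise, Lemma 3.2 applies to both $g$ and its inverse, so $g$ is a Hilbert isometry. By Proposition 2.1(d), $g(x)$ is proportional to $Ax$ for a linear map $A$. Since $\langle g(x),x\rangle=n$,

$$g(x)=\frac{nAx}{\langle Ax,x\rangle}.$$

The map $g$ is unbounded near every boundary point, because $\ln\phi\to\infty$ there. So the quadratic form $\langle Ax,x\rangle$ vanishes on $\partial(C)$ and nowhere in $\operatorname{int}(C)$. Hence a base of $C$ is an ellipsoid, and $C$ has no flat points, a contradiction. $\square$

## 4 Uniformly Round Cones and Dimension Three

For a closed convex function $f$, let

$$K[f]:=\operatorname{cl}\{(t,u,s):t>0,\ s\ge tf(u/t)\}.$$

Then $K[f]^*\cong K[f^*]$, where $f^*$ is the Legendre–Fenchel conjugate. Every cone takes this form once we choose a boundary point as $(0,0,1)$ and a supporting hyperplane there as $t=0$.

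Suppose that $K[f]$ and its dual are strictly convex. Then $t=0$ is the only supporting hyperplane at $(0,0,1)$, so $f$ is finite everywhere. Also, $f$ is strictly convex, and it is superlinear because the face $t=0$ is a ray. The same holds for $f^*$.

Let $q_p(x'):=\|x'\|^2/2$ on $\mathbb R^p$, and let $(f\oplus q_p)(x,x'):=f(x)+q_p(x')$.

**Lemma 4.1** *Let $L=K[f\oplus q_p]$ be uniformly round, with $f$ defined on $\mathbb R^k$. Suppose that the Hessian of $f$ is nonzero on a set of positive measure. Then $\operatorname{Lim}(L)$ contains a cone $K[\tilde f\oplus q_{p+1}]$.*

**Proof.** We first need a differentiation theorem adapted to $f$. The argument is modeled on the covering properties of Macbeath regions and of the sections of Caffarelli and Gutiérrez [4]. Put

$$\Delta_x(v):=f(x+v)+f(x-v)-2f(x),\qquad S(x,\delta):=\{v:\Delta_x(v)\le\delta\}.$$

These symmetric convex bodies shrink to $\{0\}$ as $\delta\to0$. Let $B(x,\delta)$ be the interior of $x+\frac12S(x,\delta)$. We claim that

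$$\tfrac14S(x,\delta)\subseteq S(z,\delta)\subseteq3S(x,\delta)\quad\text{for }z\in B(x,\delta).\tag{4}$$

Subtract an affine function so that $f\ge0=f(x)$. Then $f\le\delta$ on $x+S(x,\delta)$, and $f(z)\le\delta/2$. For $v\in\frac12S(x,\delta)$ we get $\Delta_z(v)\le2\delta$, and convexity gives the first inclusion. For the second, write $x=\frac23z+\frac13z'$ with $z'\in x+S(x,\delta)$. If $v\in S(z,\delta)$, then

$$\Delta_x(2v/3)\le\tfrac23\big(\Delta_z(v)+2f(z)\big)+\tfrac23f(z')\le2\delta,$$

so $\Delta_x(v/3)\le\delta$. This proves (4).

If $B(y,\delta')$ meets $B(x,\delta)$ and $\delta'\le\delta$, then (4) gives $S(y,\delta')\subseteq12S(x,\delta)$. So $B(y,\delta')$ lies in the $25$-fold dilate of $B(x,\delta)$. Vitali's greedy selection, in decreasing order of $\delta$, now gives the weak type $(1,1)$ maximal inequality for these sets, with constant $25^k$. The usual proof of Lebesgue's theorem therefore applies. If a Radon measure $\nu$ has absolutely continuous part $a(y)\,dy$, then for almost every $x$,

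$$\frac{|\nu-a(x)\,dy|\,(B(x,\delta))}{\operatorname{vol}B(x,\delta)}\to0\quad\text{as }\delta\to0.\tag{5}$$

By hypothesis and Proposition 2.1(e), there are a direction $\theta$ and a point $x_0$ at which (5) holds for $\nu=\partial_\theta^2f$, with $a:=a(x_0)>0$ and $\Delta_{x_0}(t\theta)=at^2+o(t^2)$. Normalize so that $f\ge0=f(x_0)$. Take $\delta_j\to0$. By John's theorem, choose $A_j$ so that $A_j^{-1}S(x_0,\delta_j)$ lies between the balls of radii $1$ and $\sqrt k$. Define

$$f_j(x):=f(x_0+A_jx)/\delta_j,\qquad\theta_j:=\sqrt{\delta_j/a}\;A_j^{-1}\theta.$$

Then $f_j\ge0=f_j(0)$, $f_j\le1$ on the unit ball, and

$$f_j(x)+f_j(-x)\ge\|x\|/\sqrt k\quad\text{for }\|x\|\ge\sqrt k.\tag{6}$$

Since $f_j(\theta_j)+f_j(-\theta_j)\to1$, the $\theta_j$ are bounded. Pass to a subsequence with $\theta_j\to\theta_\infty$ and $f_j$ epi-converging to a closed convex function $f_\infty$. Convergence is locally uniform in the interior of the domain of $f_\infty$, and the cones over the epigraphs converge [16, Chapters 4 and 7].

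By (6), the epigraph of $f_\infty$ contains no line. Each $K[f_j\oplus q_p]$ is isomorphic to $L$, so $K[f_\infty\oplus q_p]\in\operatorname{Lim}(L)$. Uniform roundness now shows that $f_\infty$ is finite everywhere.

Consequently, each fixed ball lies in $A_j^{-1}(B(x_0,\Lambda\delta_j)-x_0)$ for some $\Lambda\ge1$ and all large $j$. These sets have bounded volume by (6). So (5) shows that $\partial_{\theta_j}^2f_j\to1$ as distributions, and hence $\partial_{\theta_\infty}^2f_\infty=1$. In coordinates with $\theta_\infty$ as the first basis vector,

$$f_\infty(x_1,y)=\tfrac12x_1^2+x_1b(y)+b_0(y).$$

This is convex in $y$ for every $x_1$. Letting $x_1\to\pm\infty$ shows that $b$ and $-b$ are convex, so $b$ is affine. Completing the square by an affine change of variables turns $f_\infty$ into $\tilde f\oplus q_1$. $\square$

**Theorem 4.1** *Every involutive, uniformly round cone $K\subset\mathbb R^n$, $n\ge3$, is a second order cone.*

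**Proof.** Choose $L=K[f\oplus q_p]\in\operatorname{Lim}(K)$ with $p\ge0$ maximal. Both $L$ and $L^*\cong K[f^*\oplus q_p]$ are involutive and uniformly round. The function $f$ has $k=n-2-p$ variables.

Suppose that $k\ge1$. Let $R$ change the signs of the $p$ quadratic variables. The corresponding slice is $C=K[f]$, of dimension $k+2\ge3$, and $C^*\cong K[f^*]$.

If the Hessian of $f$ vanishes at $x$, then the ray through $(1,x,f(x))$ consists of flat points. So, by Theorem 3.1, the Hessians of $f$ and $f^*$ do not both vanish almost everywhere. Apply Lemma 4.1 to $L$, or apply it to $L^*$ and dualize. Either way we contradict the maximality of $p$.

Thus $k=0$ and $L$ is a second order cone. By Lemma 2.1(d), so is $K$. $\square$

**Theorem 4.2** *A cone $K\subset\mathbb R^3$ is involutive iff it is isomorphic to $\mathbb R^3_+$ or is a second order cone.*

**Proof.** These two cones are homogeneous, hence involutive. Conversely, let $K$ be involutive. If it is uniformly round, Theorem 4.1 applies. Otherwise, some $L\in\operatorname{Lim}(K)$ or its dual has a two-dimensional face, which is a facet. Lemma 2.1(c) gives $\mathbb R^3_+\in\operatorname{Lim}(K)$, and Lemma 2.1(d) finishes the proof. $\square$

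Proposition 2.1(a) gives a geometric restatement.

**Corollary 4.1** *If the centroid and the Santaló point coincide for every convex body projectively equivalent to a planar convex body $D$, then $D$ is a triangle or an ellipse.*

**Remark 4.1** Theorem 4.2 covers Koecher's cones $\{u,v\ge0,\ |w|\le u^\rho v^{1-\rho}\}$ for all $\rho\in(0,1)\setminus\{1/2\}$. This confirms the conclusion of [17] for $\rho=1/3$, although the numerical values in that report need correction. By Proposition 2.1, $\phi_K(x)\phi_{K^*}(x^*)$ lies in $[1,4\pi^2/27]$ when $n=3$. The ratio of two values is therefore below $1.47$, whereas the reported ratio exceeds $1.67$.

## 5 Facets and Dimension Four

### 5.1 Splitting off a ray

An extreme ray is *isolated* if it is not a limit of other extreme rays. The next proof is a first variation in the style of Alexandrov's lemma on Wulff shapes.

**Proposition 5.1** *Let $K$ be involutive, with a facet $P$ isomorphic to an orthant or a second order cone. If the normal of $P$ spans an isolated extreme ray of $K^*$, then $K\cong\mathbb R_+\oplus P$.*

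**Proof.** Let the normal be $(1,0)\in\mathbb R\oplus\mathbb R^m$, where $m=n-1$. The closed conic hull of the other extreme rays of $K^*$ contains neither of $\pm(1,0)$. It follows that

$$K^*=\{(y_1,y):y\in P^*,\ y_1\ge h(y)\},$$

where $h$ is sublinear and lower semicontinuous, and $|h(y)|=O(\|y\|)$. Define $K_\varepsilon$ by replacing $h$ with $\varepsilon h$. Then $K_\varepsilon\cong K$ for $\varepsilon>0$, and $K_\varepsilon\to K_0=\mathbb R_+\oplus P$. Thus $c(K_\varepsilon)=c(K_0)$.

In suitable coordinates, a compact group $G$ of orthogonal automorphisms of $P$ fixes a point $a\in\operatorname{int}(P)$ and acts transitively on the extreme points of $B:=\{y\in P^*:\langle a,y\rangle=1\}$. Let $\mu$ be the mean of $h$ over these extreme points. Let $Y$ be a random point of $P^*$ with density proportional to $e^{-\langle a,y\rangle}$.

Put $x:=(1,a)$, and let $s_\varepsilon$ be its image under the duality mapping of $K_\varepsilon$. From

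$$\phi_{K_\varepsilon}(x_1,x')=x_1^{-1}\int_{P^*}e^{-\langle x',y\rangle-\varepsilon x_1h(y)}dy$$

we get $s_0=(1,a^*)$, $s_\varepsilon=s_0+O(\varepsilon)$, and

$$\ln\phi_{K_\varepsilon}(x)=\ln\phi_{K_0}(x)-\varepsilon\,\mathbb E\,h(Y)+o(\varepsilon).\tag{7}$$

Every point of $\mathbb R^m$ is uniquely $b+ta$ with $b\in\partial(P)$ and $t\in\mathbb R$. For $x_1\ge0$, the point $(x_1,b+ta)$ lies in $K_\varepsilon$ iff $t\ge-\tau_{\varepsilon x_1}(b)$, where

$$\tau_\delta(b):=\min_{y\in B}\{\langle b,y\rangle+\delta h(y)\}.$$

Integrating in $t$ and using $\langle a,a^*\rangle=m$, we obtain

$$\frac{\phi_{K_\varepsilon^*}(s_0)}{\phi_{K_0^*}(s_0)}=\int_0^\infty e^{-x_1}\,\mathbb E\,e^{m\tau_{\varepsilon x_1}(b)}\,dx_1.$$

Here $b$ has a $G$-invariant law that is absolutely continuous on $\partial(P)$. Almost every $b$ has a unique normal $\nu(b)\in B$, which is an extreme point. Lower semicontinuity gives $\tau_\delta(b)/\delta\to h(\nu(b))$, and these quotients are uniformly bounded. So the ratio above is $1+\varepsilon m\mu+o(\varepsilon)$.

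The gradient of the convex function $\ln\phi_{K_\varepsilon^*}$ at $s_0$ tends to $-x$, and $\langle x,s_\varepsilon-s_0\rangle=0$. Hence

$$\ln\phi_{K_\varepsilon^*}(s_\varepsilon)\ge\ln\phi_{K_0^*}(s_0)+\varepsilon m\mu+o(\varepsilon).\tag{8}$$

Adding (7) and (8) gives $\mathbb E\,h(Y)\ge m\mu$.

Let $\bar h$ be the average of $h$ over $G$. It equals $\mu$ at the extreme points of $B$, so $\bar h(y)\le\mu\langle a,y\rangle$. Since $\mathbb E\,\bar h(Y)=\mathbb E\,h(Y)$ and $\mathbb E\langle a,Y\rangle=m$, equality holds on $\operatorname{int}(P^*)$. An average of convex functions is linear only if almost all of them are. So $h$ is linear on $\operatorname{int}(P^*)$, and $K^*\cong\mathbb R_+\oplus P^*$. $\square$

**Corollary 5.1** *Every involutive polyhedral cone is isomorphic to an orthant.*

**Proof.** Use induction on the dimension, Lemma 2.1(c) and Proposition 5.1. $\square$

This corollary also follows from the equality case of the recently announced solution of Mahler's conjecture [15], which we do not use.

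### 5.2 Semialgebraic cones

**Theorem 5.1** *An involutive semialgebraic cone $K\subset\mathbb R^4$ is isomorphic to an orthant, a second order cone, or the direct sum of a ray and a second order cone.*

**Proof.** The boundary of $K$ has a dense open semialgebraic subset that is an analytic hypersurface. Let $\mathcal N\subset K^*$ be its set of unit normals. Each is the only normal at some point, so it spans an extreme ray.

If the Gauss map has rank two somewhere, then $K\cong K[f]$ with $f(x)=\|x\|^2/2+o(\|x\|^2)$ near $0$. The functions $f(\varepsilon x)/\varepsilon^2$ converge to $q_2$, so $K$ is a second order cone by Lemma 2.1(d). We may therefore assume that $\dim\mathcal N\le1$, and likewise for $K^*$.

Partition $\mathcal N$ into finitely many points and regular analytic arcs $y(r)$, so that the dimension of the face $K\cap y(r)^\perp$ is constant on each arc. This face is also orthogonal to $y'(r)$, so its dimension is at most two. Keep only the facet normals and the arcs with two-dimensional faces. The discarded faces cover a set of dimension at most two. The remaining faces are thus dense in $\partial(K)$, and their normals generate $K^*$ as a closed cone.

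*We claim that, after subdivision, each remaining arc lies in a facet of $K^*$ that is a second order cone.*

Subdivide so that the face has analytic generators $p(r),q(r)$, and so that each of the nonnegative functions $\langle y'',p\rangle$ and $\langle y'',q\rangle$ is identically zero or everywhere positive. They are not both zero. Otherwise $y''\in\operatorname{span}\{y,y'\}$, and the arc lies in a two-dimensional subspace, which contains at most two extreme rays.

Suppose that both are positive. Fix a parameter value, say $r=0$, and scale $p,q$ so that both equal $2$ there. Choose coordinates $(a,b,u,s)$ with

$$u=\langle y'(0),\cdot\rangle,\quad s=\langle y(0),\cdot\rangle,\quad p(0)=(1,0,0,0),\quad q(0)=(0,1,0,0).$$

Apply $\operatorname{diag}(1,1,\varepsilon^{-1},\varepsilon^{-2})$ to $K$ and let $\varepsilon\to0$. Every limit point has $(a,b,0,0)\in K$. By the inequalities $\langle y(\varepsilon\tau),\cdot\rangle\ge0$, it therefore lies in

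$$T:=\{(a,b,u,s):a,b\ge0,\ \ s+\tau u+\tau^2(a+b)\ge0\ \ \forall\tau\in\mathbb R\}.$$

The images of $p(\varepsilon\tau)$ and $q(\varepsilon\tau)$ tend to $(1,0,-2\tau,\tau^2)$ and $(0,1,-2\tau,\tau^2)$, whose closed conic hull is $T$. So $T\in\operatorname{Lim}(K)$, and $T$ is involutive.

The facet $P=T\cap\{a=0\}$ is a second order cone, and its normal is isolated. Proposition 5.1 gives $T\cong\mathbb R_+\oplus P$. This is impossible, since $T$ has two facets and $\mathbb R_+\oplus P$ has one.

Thus we may assume that $\langle y'',p\rangle=0<\langle y'',q\rangle$. In particular, $y,y',y''$ are independent. The nonnegative function $t\mapsto\langle y(t),p(r)\rangle$ has a zero of order at least three at $t=r$, so also $\langle y''',p\rangle=0$. Differentiating

$$\langle y,p\rangle=\langle y',p\rangle=\langle y'',p\rangle=0$$

shows that $p'$ is orthogonal to $y,y',y''$, hence parallel to $p$. So the ray of $p$ is constant, and the arc lies in the facet $K^*\cap p^\perp$. This facet is involutive and has infinitely many extreme rays. By Theorem 4.2, it is a second order cone. The claim is proved.

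Consequently, $K^*$ is generated by finitely many rays and finitely many second order facets. The same holds for $K$. If $K$ is polyhedral, Corollary 5.1 applies.

Otherwise, $K$ has a second order facet $P$, with normal $y_0$. If $y_0$ lay on a second order facet of $K^*$, then $P$ would be orthogonal to both $y_0$ and the tangent of the boundary conic through $y_0$. This contradicts $\dim P=3$. Hence $y_0$ is isolated, and Proposition 5.1 gives $K\cong\mathbb R_+\oplus P$. $\square$

**Corollary 5.2** *The least dimension of an involutive semialgebraic cone that is not symmetric is five.*

**Proof.** Cones of dimension at most two are orthants up to isomorphism, and Theorems 4.2 and 5.1 cover dimensions three and four. Vinberg's cone [19] consists of the $3\times3$ positive semidefinite matrices with $x_{12}=0$. It is five-dimensional, semialgebraic and homogeneous, hence involutive, but it is not symmetric. $\square$
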